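# The Capacity of Information-theoretic Classification Accuracy: What Class Combination Can Extract from Many Ambiguous Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information-theoretic classification accuracy (ITCA) of Zhang, Chen, Zhang and Li selects a combination of ambiguous class labels. We ask how large ITCA can become when an instance carries many independent outcomes whose labels are combined jointly. For every finite-valued outcome and arbitrary features, we determine this *capacity* up to universal factors. It is the best constant in a one-outcome inequality of logarithmic Sobolev type, applied to the minimum of a function of the label and a function of the features. Consequently, any collection of independent outcomes has, up to a universal factor, the capacity of its best member. Under small symmetric label noise $\varepsilon$, we find the exact optimum and all optimal combinations. For any number of outcomes, it is optimal to keep $\lfloor1/\varepsilon\rfloor$ of them, or all if there are fewer, and to ignore the rest. For ordinal outcomes, in contrast, joint combination beats separate combination by an unbounded factor.

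**Keywords:** class label combination, multi-label classification, noisy labels, logarithmic Sobolev inequality, common randomness.

## 1 Introduction

Graded outcomes rarely come one at a time. Zhang et al. (2021) introduced ITCA to decide which ambiguous labels should be merged, rewarding a correct prediction by the surprisal of the merged class. In their rehabilitation study, each patient is graded on 17 activities, and levels are combined separately for each activity. One could instead treat the vector of grades as a single label and combine such vectors arbitrarily. How much ITCA is then attainable, and which combination attains it?

For independent outcomes, mutual information is additive. We show that ITCA behaves like a maximum. Unless some nontrivial combination can be predicted without error, ITCA saturates as outcomes are added. We identify the saturation level for every outcome distribution, and we solve the optimization exactly for small symmetric label noise.

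Three lines of research are related to this question. The first is the extraction of common randomness, begun by Gács and Körner (1973) and Witsenhausen (1975). Hypercontractivity gives the exponential rate at which agreement probabilities decay for a fixed source (Bogdanov and Mossel, 2011; Guruswami and Radhakrishnan, 2016). Chan et al. (2014) showed that keeping the first $k$ symbols is nearly optimal on large alphabets. Yu and Tan (2022) survey the area.

The second is the rounding of parallel repetitions. Raz (2008) and Barak et al. (2008) combined Hellinger distance with correlated sampling to beat product strategies, and Kindler et al. (2008) used this idea to construct tilings. Our lower bound follows their approach.

The third is entropy inequalities for Markov chains (Diaconis and Saloff-Coste, 1996), and their use alongside induction on dimension (Bobkov, 1997; De et al., 2013). Our exact result uses such an induction, together with a sharp inequality of Bristiel and Caputo (2021).

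ITCA requires more than the exponential rates of the first line, because it multiplies an accuracy by only the logarithm of a class size. Hypercontractivity can overestimate the capacity by an unbounded factor, and even for binary symmetric noise it misses the optimal constant.

Section 2 states the results, Section 3 applies them, and Section 4 concludes. Appendices A and B contain the proofs.

## 2 Method

### 2.1 Problem formulation

An *outcome* is a pair $(X,Y)\sim\mathcal P$. The features $X$ lie in any measurable space, and the label $Y$ takes $K_0\ge2$ values, each with positive probability. A class combination partitions the labels into nonempty sets $A_1,\dots,A_K$. A classifier partitions the feature space into sets $B_1,\dots,B_K$, some possibly empty. Write

$$a=\mathbb P(Y\in A),\qquad b=\mathbb P(X\in B),\qquad p(A,B)=\mathbb P(Y\in A,\,X\in B).$$

The best population-level ITCA is

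$$\mathrm{ITCA}^*(\mathcal P)=\sup\sum_{j=1}^K p(A_j,B_j)\log\frac1{a_j},$$

where the supremum covers all $K$, combinations and classifiers. It bounds the p-ITCA of Zhang et al. for every algorithm and training set.

Independent outcomes form a single outcome with law $\mathcal P_1\otimes\dots\otimes\mathcal P_m$. We define the *capacity* as

$$\mathrm{Cap}(\mathcal P)=\sup_m\mathrm{ITCA}^*(\mathcal P^{\otimes m}).$$

### 2.2 The overlap constant determines the capacity

A *density* is a nonnegative random variable with mean one. Let $\operatorname{Ent}Z=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$, and let $\wedge$ and $\vee$ denote minimum and maximum.

**Definition 1 (overlap constant).** $\Lambda(\mathcal P)$ is the smallest constant such that all densities $f=f(Y)$ and $g=g(X)$ satisfy

$$\operatorname{Ent}(f\wedge g)\le\Lambda(\mathcal P)\,\mathbb E\big(\sqrt f-\sqrt g\big)^2.$$

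If there is no such constant, $\Lambda(\mathcal P)=\infty$.

**Theorem 2 (capacity).** For any outcomes $\mathcal P,\mathcal P_1,\dots,\mathcal P_m$,

$$\mathrm{Cap}(\mathcal P)\ge\frac{\Lambda(\mathcal P)}{150},\qquad \mathrm{ITCA}^*(\mathcal P_1\otimes\dots\otimes\mathcal P_m)\le300\max_i\Lambda(\mathcal P_i).$$

Writing $\asymp$ for equality up to universal factors, we obtain

$$\mathrm{Cap}(\mathcal P)\asymp\Lambda(\mathcal P),\qquad \mathrm{Cap}(\mathcal P_1\otimes\dots\otimes\mathcal P_m)\asymp\max_i\mathrm{Cap}(\mathcal P_i).$$

### 2.3 The exact optimum under symmetric label noise

Let $Q$ be a symmetric stochastic matrix on $q$ levels. In the outcome $\mathcal P_{Q,\varepsilon}$, the feature $X$ is a uniformly distributed true level. The recorded label $Y$ equals $X$ with probability $1-\varepsilon$ and is otherwise drawn from $Q(X,\cdot)$.

Let $I$ be uniform on $[q]$ and let $J\sim Q(I,\cdot)$. Write $\operatorname{ent}(y,z)$ for $\operatorname{Ent}Z$ when $Z$ equals $y$ or $z$ with equal probabilities.

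**Assumption 1 (point masses are extremal).** $Q$ has zero diagonal, and every $w\in[0,\infty)^q$ satisfies

$$\frac{\operatorname{Ent}w_I}{\log q}\le\frac{\mathbb E\operatorname{ent}(w_I,w_J)}{\log2}.$$

If $q\ge3$, equality holds only when $w$ is constant or supported on one level.

Bristiel and Caputo (2021, Theorems 1.1 and 1.9 with $\ell=2$) prove this for nominal labels confused uniformly with the other levels, and for rankings confused by a uniformly random transposition.

A *$k$-subcube* of $[q]^m$ is a set obtained by fixing the levels of $k$ outcomes.

**Theorem 3 (exact optimum).** Under Assumption 1, there is $\varepsilon_0(Q)>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and all $m\ge1$,

$$\mathrm{ITCA}^*(\mathcal P_{Q,\varepsilon}^{\otimes m})=k^*(1-\varepsilon)^{k^*}\log q,\qquad k^*=\min\{m,\lfloor1/\varepsilon\rfloor\}.$$

A combination is optimal if and only if each of its classes is a $k$-subcube for some $k$ that maximizes $k(1-\varepsilon)^k$ on $[m]$.

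### 2.4 Some theoretical remarks

The oracle and soft LDA algorithms of Zhang et al. predict by sampling a label. Accordingly, let $Y'$ be drawn from the posterior of $Y$ given $X$, and put $\tau=\min_y\mathbb P(Y'=y\mid Y=y)$. Let $C_{\rm LS}$ be the logarithmic Sobolev constant of this soft confusion matrix, that is, the best constant in

$$\operatorname{Ent}u(Y)^2\le C_{\rm LS}\,\mathbb E\operatorname{Var}(u(Y)\mid X),\qquad u\ge0.$$

**Proposition 4.** $\tau^2C_{\rm LS}/110\le\Lambda\le4C_{\rm LS}+8$.

Hence the capacity has order $C_{\rm LS}$ when every class is recognized with probability bounded below. It is finite exactly when the soft confusion matrix is irreducible, meaning that no nontrivial combination can be predicted without error.

## 3 Applications

### 3.1 Joint combination outperforms separate combination for ordinal outcomes

Let $Q$ move to either adjacent level with probability $1/2$, staying put when that level does not exist. Take $\varepsilon\le1/4$. The soft confusion matrix is $((1-\varepsilon)\mathrm{Id}+\varepsilon Q)^2$. Its Dirichlet form lies between $3\varepsilon/2$ and $2\varepsilon$ times that of $Q$, and $\tau\ge9/16$.

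The walk $Q$ has relaxation time of order $q^2$. It is also a quotient of the walk on a $2q$-cycle, whose logarithmic Sobolev constant has order $q^2$ (Diaconis and Saloff-Coste, 1996). Therefore

$$\mathrm{Cap}(\mathcal P_{Q,\varepsilon})\asymp q^2/\varepsilon.$$

Suppose instead that outcomes are combined separately, and that $n$ of them retain at least two classes. Each of these has Bayes error at least $\varepsilon/q$. ITCA is then at most $n(1-\varepsilon/q)^n\log q\le q\log q/(e\varepsilon)$. Separate combination thus loses a factor of order at least $q/\log q$. For nominal outcomes with small noise, Theorem 3 shows that it loses nothing.

### 3.2 The overlap constant improves on hypercontractivity for rarely informative features

Let $Y$ be uniform on $K_0$ labels. Let $X=Y$ with probability $\delta\le1/2$, and let $X$ be missing otherwise. We use the notation $h$, $v$, $d$, $H$ of Appendix A.

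When $X$ is missing, $g$ is a constant at most 2, so $H^2\ge\frac12\operatorname{Var}\sqrt f\ge\frac14\mathbb E(\sqrt f-1)^2$. Where $v\le2$, we have $h(v)=O((\sqrt f-1)^2+d)$. Where $v>2$, the feature is present and $h(v)\le h(f)=O(\log K_0)(\sqrt f-1)^2$. Hence $\Lambda=O(1+\delta\log K_0)$.

For $\delta=1/\log K_0$, the capacity is therefore bounded. A hypercontractive estimate $p(A,B)\le(ab)^{(1+\theta)/2}$ gives a capacity bound of order $1/\theta$. Singletons force $1/\theta\ge2\log K_0/\log\log K_0$, so that bound diverges.

### 3.3 Keeping the first symbols is exactly optimal for agreement

Under the hypotheses of Theorem 3, suppose a function of $X$ and a function of $Y$ are each uniform on $[q]^k$. If $(1-\varepsilon)^k\ge e^{-1.19}$, Proposition 11 shows that they agree with probability at most $(1-\varepsilon)^k$, for every $m$. Outputting the first $k$ symbols attains this value.

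In this range, the result replaces the binary bound $2^{-k\varepsilon/(1-\varepsilon)}$ of Bogdanov and Mossel (2011) by the exact value. It also removes the factor $(1+o_q(1))^k$ from the bound of Chan et al. (2014).

## 4 Conclusion

The ITCA attainable from many independent outcomes is governed by one inequality for a single outcome. Whether joint combination helps depends on how labels are confused: it gives nothing under small uniform confusion, and a large gain under confusion between adjacent levels.

The results concern population-level ITCA, and approaching the capacity may require very many outcomes. The constants in Theorem 2 are not optimized. The threshold $\varepsilon_0$ comes from a compactness argument and is not explicit. The exact ordinal capacity remains open.

## Appendix A. Properties of the capacity

Let $h(z)=z\log z-z+1$, so that $\operatorname{Ent}Z=\mathbb Eh(Z)-h(\mathbb EZ)$. We use

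$$h(z)\le(z-1)^2,\qquad(1-\sqrt z)^2\le h(z)\le2(1\vee\sqrt z)(1-\sqrt z)^2.\tag{A.1}$$

The last two bounds follow from $h(x^2)=(1-x)^2+2xh(x)=\int_1^x4y\log y\,dy$.

For densities $f(Y)$ and $g(X)$, put

$$v=f\wedge g,\qquad d=(\sqrt f-\sqrt g)^2,\qquad H^2=\mathbb Ed\le2.$$

Cauchy–Schwarz gives $1-\mathbb Ev=\frac12\mathbb E|f-g|\le H$, so

$$\mathbb Eh(v)\le(\Lambda+1)H^2.\tag{A.2}$$

Taking $g=1$ and $f=\mathbf 1_A/a$ with $1/2\le a<1$ shows that $\Lambda\ge a\log(1/a)/(2-2\sqrt a)\ge1/2$.

### A.1 Lower bound

**Lemma 5.** If $f\wedge g\le Z\le f\vee g$, then $\operatorname{Ent}v\le4\operatorname{Ent}Z+8H^2$.

*Proof.* Where $v\ge1$, we have $h(v)\le h(Z)$. Elsewhere, (A.1) gives $h(v)\le2(1-\sqrt v)^2\le4h(Z)+4d$. Also, $h(\mathbb EZ)\le(\mathbb EZ-1)^2\le H^2$. Take expectations. ∎

*Proof of the lower bound in Theorem 2.* The atoms of $(Y_1,\dots,Y_n)$ tend to zero, so some label sets have probability tending to $1/e$. Always predicting such a class gives $\mathrm{Cap}\ge1/e$.

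Now fix sets $A,B$ for a block of $n$ outcomes, and take $N$ independent blocks. Label an instance by the first block whose labels lie in $A$. Predict the first block whose features lie in $B$. In either case, use one extra class if there is no such block.

Class $j\le N$ has probability at most $a$. Label and prediction both equal $j$ with probability $(1-a-b+p)^{j-1}p$, where $p=p(A,B)$. Letting $N\to\infty$ gives

$$p(A,B)\log(1/a)\le(a+b)\,\mathrm{Cap}.$$

Let $F$ and $G$ be densities depending on the block's labels and features, respectively. Apply this inequality to $\{F>z\}$ and $\{G>z\}$, where $a\le1/z$, and integrate over $z>1$. Since $h'=\log$, and $h\le1$ on $[0,1]$,

$$\operatorname{Ent}(F\wedge G)\le\mathbb Eh(F\wedge G)\le2\,\mathrm{Cap}+1.\tag{A.3}$$

Take $F=\prod_{i\le n}f(Y_i)$ and $G=\prod_{i\le n}g(X_i)$. Let $F',G'$ be the products over $n-1$ factors, and put $\rho=\mathbb E[F'\wedge G']$. Squared Hellinger distance is subadditive over products, so $\rho\ge1-H\sqrt{n-1}$.

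The variable $Z=\mathbb E[F\wedge G\mid X_1,Y_1]/\rho$ lies between $f\wedge g$ and $f\vee g$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Lemma 5 therefore gives

$$\operatorname{Ent}(F\wedge G)\ge n\rho\operatorname{Ent}Z\ge\frac{n\rho}4(\operatorname{Ent}v-8H^2).$$

If $H=0<\operatorname{Ent}v$, letting $n\to\infty$ shows that the capacity is infinite. If $H>0$, choose $n=\lfloor4/(9H^2)\rfloor+1$, so that $\rho\ge1/3$. Then (A.3) yields

$$\operatorname{Ent}v/H^2\le54\,\mathrm{Cap}+35\le(54+35e)\,\mathrm{Cap}\le150\,\mathrm{Cap}.\qquad∎$$

### A.2 Upper bound

We reveal the outcomes one at a time. Large simultaneous gains in the two conditional densities are counted directly. The remaining steps obey a truncated hypercontractive inequality. Write $L=\Lambda+1$.

**Lemma 6 (truncated hypercontractivity).** Let $0<\theta\le1$, $u>0$ and $\kappa=\theta e^{\theta u}$. If $L\kappa\,(3+8\kappa(u+2))\le3/8$, then all densities $f(Y),g(X)$ satisfy

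$$\mathbb E\big[(fg)^{(1+\theta)/2}\mathbf 1\{v\le e^u\}\big]\le1.$$

*Proof.* Put $w=\sqrt{fg}$ and $\ell(z)=1+(1+\theta)(z-1)$. For $0<v\le e^u$, write $w=vr$. Then $r\ge1$ and $d=v(r-1)^2$. Since $r^{1+\theta}\le\ell(r)+\theta(r-1)^2$,

$$w^{1+\theta}-\ell(w)\le\big[v^{1+\theta}-\ell(v)\big]+2(v^\theta-1)_+v(r-1)+\kappa d.$$

Comparing second derivatives bounds the bracket by $2\kappa h(v)$. The middle term is at most $d/8+8v(v^\theta-1)_+^2$.

For $v\ge1$, we have $v^\theta-1\le\kappa\log v$ and $v\log^2v\le(2+\log v)h(v)$. The latter is the inequality $(2+z)e^{-z}\ge2-z$ at $z=\log v$. Consequently,

$$w^{1+\theta}\mathbf 1\{v\le e^u\}\le\ell(w)+(\tfrac18+\kappa)d+\big(2\kappa+8\kappa^2(u+2)\big)h(v).$$

This also holds when $v=0$, since $2\kappa\ge\theta$, and when $v>e^u$, since then $\ell(w)>0$. Take expectations, using $\mathbb E\ell(w)\le1-H^2/2$ and (A.2). ∎

*Proof of the upper bound in Theorem 2.* Let $\Lambda=\max_i\Lambda(\mathcal P_i)<\infty$. Fix $A,B$ with $a>0$, and define $t$ by $a\vee b=e^{-t}$. We claim that

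$$te^t\,p(A,B)\le96\Lambda+24.\tag{A.4}$$

This is immediate if $t\le24L$. Otherwise, write $t=24Lz$ with $z>1$. Set $u=t/4\ge9$ and $\theta=(\log z)/t$.

Choose densities $F(Y),G(X)\le e^t$ that equal $e^t$ on $A$ and $B$, respectively. Let $F_i,G_i$ be their conditional expectations given the first $i$ outcomes. Put $f_i=F_i/F_{i-1}$ and $g_i=G_i/G_{i-1}$, with $0/0=1$. By independence, given the past, these are densities depending on $Y_i$ and $X_i$, respectively. Call step $i$ *large* if $f_i\wedge g_i>e^u$.

*No large step.* We have

$$L\kappa=\frac{z^{-3/4}\log z}{24}\le\frac{0.5}{24},\qquad L\kappa^2t=\frac{z^{-1/2}\log^2z}{24}\le\frac{2.2}{24},\qquad u+2\le\frac t3.$$

Lemma 6 therefore applies at each step. Iterating it gives $\mathbb E[(FG)^{(1+\theta)/2};\text{ no large step}]\le1$. This event contributes at most $e^{-\theta t}=24L/t$ to $e^tp(A,B)$.

*Some large step.* Let $f'(Y_i)$ and $g'(X_i)$ be nonnegative, with $\mathbb P(f'>0)\le e^{-u}$. If their means are positive, normalize both to densities. The resulting minimum $v$ satisfies $u\,\mathbb Ev\le\operatorname{Ent}v\le2\Lambda$, where the first inequality is Jensen's. Hence

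$$\mathbb E[f'\wedge g']\le\frac{2\Lambda}u(\mathbb Ef'+\mathbb Eg').$$

Apply this, given the past, to $f'=F_i\mathbf 1\{f_i>e^u\}$ and $g'=G_i\mathbf 1\{g_i>e^u\}$. By concavity of the minimum, $\mathbb E[F\wedge G;\text{ step }i\text{ large}]\le\mathbb E[f'\wedge g']$. The chain rule for entropy gives

$$(u-1)\sum_i\mathbb E\big[F_i\mathbf 1\{f_i>e^u\}\big]\le\sum_i\mathbb E[F_{i-1}h(f_i)]=\operatorname{Ent}F\le t,$$

and likewise for $G$. Large steps thus contribute at most $4\Lambda t/(u(u-1))\le72\Lambda/t$. This proves (A.4).

Finally, $p(A,B)\log\frac{a\vee b}a\le a\vee b$, so $p(A,B)\log(1/a)\le(96\Lambda+25)(a+b)$. Summing over classes gives $\mathrm{ITCA}^*\le192\Lambda+50\le300\Lambda$. ∎

### A.3 Comparison with the soft confusion matrix

*Proof of Proposition 4.* The upper bound follows from Lemma 5 with $Z=f$, because $\mathbb E\operatorname{Var}(\sqrt f\mid X)\le H^2$.

For the lower bound, take a density $f$, and let $g$ be the density proportional to $\mathbb E[\sqrt f\mid X]^2$. Then $H^2\le2\,\mathbb E\operatorname{Var}(\sqrt f\mid X)$. On $\{Y=y\}$, we have $v\ge\mathbb P(Y=y\mid X)^2f(y)$, so $\mathbb E[v\mid Y]\ge\tau^2f$.

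Where $f\ge e^2/\tau^4$, Jensen's inequality gives $\mathbb E[h(v)\mid Y]\ge h(\tau^2f)\ge\tau^2h(f)/2$. Elsewhere, (A.1) gives $h(f)\le4e\tau^{-2}(h(v)+d)$. By (A.2) and $\Lambda\ge1/2$,

$$\operatorname{Ent}f\le4e\tau^{-2}(\Lambda+2)H^2\le110\,\tau^{-2}\Lambda\,\mathbb E\operatorname{Var}(\sqrt f\mid X).\qquad∎$$

## Appendix B. Properties of ITCA under symmetric label noise

We first construct a function that bounds $p(A,B)$ in the limit $\varepsilon\to0$. We then use the slack in that bound to prove an exact inequality.

Put $\gamma=\log2$, $\xi=\sqrt{1/\gamma-1}$, $s_0=1.19$ and $s_1=1.2$. Define

$$\chi(t)=\frac{t\tanh t-\log\cosh t}\gamma=\sum_{n\ge1}c_n\tanh^{2n}t,\qquad\Theta(t)=(1-\chi(t))\cosh t,$$

where the coefficients $c_n=1/(2n(2n-1)\gamma)$ sum to one. For $t\ge0$,

$$\gamma\chi(t)\le1-\operatorname{sech}t\le\chi(t)\le\tanh^2t.\tag{B.1}$$

The first inequality follows by differentiation. For the second, the difference vanishes at $0$ and $\infty$, and its derivative $(t/\gamma-\sinh t)\operatorname{sech}^2t$ changes sign once, from positive to negative. In particular, $\operatorname{sech}\le\Theta\le1$.

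We repeatedly use the formula

$$z(x)=z(0)\cos\xi x+z'(0)\frac{\sin\xi x}\xi+\int_0^x\frac{\sin\xi(x-r)}\xi\,(z''+\xi^2z)(r)\,dr,\tag{B.2}$$

whose kernel is nonnegative for $x\le\pi/\xi$. Direct calculation gives $\Theta''+\xi^2\Theta=(\Theta-\operatorname{sech})/\gamma\ge0$ and $\gamma e^x\Theta(x)=x+\frac12(1+e^{2x})\log(1+e^{-2x})$. Thus

$$\Theta(x)\ge\cos\xi x\quad(0\le x\le\pi/\xi),\qquad e^x\Theta(x)>\frac{x+1/2}\gamma\quad(x\ge0).\tag{B.3}$$

### B.1 A limiting bound from the heat equation

For $x>0$, let

$$\omega(r,x)=\frac x{\sqrt{4\pi\gamma r^3}}\,e^{-\gamma r-x^2/(4\gamma r)},\qquad\Phi(s,x)=\int_0^\infty\omega(r,x)e^{-(s-r)_+}\,dr.$$

Extend $\Phi$ continuously and evenly in $x$. The function $e^x\omega(\cdot,x)$ is the density of the time $T_x$ at which a Brownian motion with drift $2\gamma$ and variance rate $2\gamma$ first reaches $x$. Since $\omega_r=\gamma(\omega_{xx}-\omega)$, integration by parts gives

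$$\Phi_s=\gamma(\Phi_{xx}-\Phi)\quad(s,x>0),\qquad\Phi(s,0)=e^{-s},\qquad\Phi(0,x)=e^{-|x|}.$$

For $x\ge0$, put $U(x)=e^{s_1}\Phi(s_1,x)=e^{-x}\,\mathbb Ee^{T_x\wedge s_1}$. Then $e^s\Phi(s,x)\le U(x)$ for $0\le s\le s_1$. Moreover, $e^xU(x)$ is nondecreasing and at most $e^{s_1}$.

**Lemma 7.** $U'(0+)<0$, and $U(x)<\Theta(x)$ for all $x>0$.

*Proof.* The heat equation gives $\gamma(U''+\xi^2U)=e^{s_1}\int_{s_1}^\infty\omega(r,x)\,dr\le\nu x$, where

$$\nu=e^{s_1}\int_{s_1}^\infty\frac{e^{-\gamma r}\,dr}{\sqrt{4\pi\gamma r^3}}=e^{s_1}\Big(\frac{e^{-\gamma s_1}}{\sqrt{\pi\gamma s_1}}-\operatorname{erfc}\sqrt{\gamma s_1}\Big)=0.2395\ldots$$

Next, $U(x)-e^{-x}=\int_0^\infty\omega(r,x)(e^{r\wedge s_1}-1)\,dr$. Dividing by $x$, letting $x\downarrow0$ and integrating by parts gives

$$-U'(0+)=e^{s_1}\operatorname{erfc}\sqrt{\gamma s_1}-(1-\gamma)\int_0^{s_1}\frac{e^{(1-\gamma)r}}{\sqrt{\pi\gamma r}}\,dr=0.1362\ldots$$

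By (B.2), for $0\le x\le\pi/\xi$,

$$U(x)\le\cos\xi x+0.783x-0.919\,\frac{\sin\xi x}\xi.\tag{B.4}$$

On $(0,1.4]$, we have $\sin(\xi x)/(\xi x)>0.86$, so $U<\cos\xi x\le\Theta$. On the remaining intervals, we use (B.3), the monotonicity of $e^xU$, and (B.4) at $1.6$ and $1.82$:

| Interval | Upper bound on $e^xU$ | Lower bound on $e^x\Theta$ |
|---|---|---|
| $[1.4,1.6]$ | $2.63$ | $2.74$ |
| $[1.6,1.82]$ | $3.00$ | $3.02$ |
| $[1.82,\infty)$ | $e^{1.2}<3.33$ | $3.34$ |

This covers all $x>0$. ∎

For a bounded function $\Psi$, define

$$\mathcal L_t\Psi(x)=\frac{\Psi(x+t)+\Psi(x-t)}{2\cosh t}-\Psi(x),\qquad\mathcal L_\infty\Psi=-\Psi.$$

**Lemma 8.** For $0<s\le s_1$, $x\ne0$ and $t\in[0,\infty]$, we have $\mathcal L_t\Phi\le\chi(t)\Phi_s\le0$.

*Proof.* It suffices to treat $x>0$ and $0<t<\infty$. Let

$$V=-\Phi_s=\int_0^s\omega(r,x)e^{r-s}\,dr\in[0,1].$$

Then $\gamma(V_{xx}+\xi^2V)=\omega(s,x)\ge0$.

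First suppose $x>t$. Since $\Phi_{xx}-\Phi=-V/\gamma$,

$$-\mathcal L_t\Phi(x)=\int_0^t\frac{\sinh(t-r)}{2\gamma\cosh t}\,[V(x+r)+V(x-r)]\,dr.$$

Set $t_0=\pi/(2\xi)$. By (B.2), the bracket is at least $2V(x)\cos\xi r$ for $r\le t\wedge t_0$. If $t\le t_0$, the integral is therefore at least $V(x)(1-\cos\xi t/\cosh t)$, which is at least $V(x)\chi(t)$ by (B.3). If $t>t_0$, restrict the integral to $r\le t_0$. Its kernel increases with $t$, so the integral is at least $V(x)\ge V(x)\chi(t)$.

On $0<x<t$, the function $W=\chi(t)\Phi_s-\mathcal L_t\Phi$ solves $W_s=\gamma(W_{xx}-W)$. It is bounded, and continuous up to the boundary except at $(0,0)$. Its boundary values are nonnegative:

- At $x=t$, this follows from the preceding case.
- At $s=0$, we have $W=-\mathcal L_te^{-|\cdot|}\ge0$.
- At $x=0$, we have $W=(e^{-s}\Theta(t)-\Phi(s,t))/\cosh t\ge0$, by Lemma 7.

The maximum principle for bounded solutions gives $W\ge0$. ∎

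### B.2 Transfer to small positive noise

Put $\lambda=-\log(1-\varepsilon)$. For nonempty $A,B\subset[q]^m$, use the coordinates

$$k=\log_q(1/a),\qquad s=\lambda k,\qquad x=\tfrac12\log(a/b).$$

Slicing along the first outcome gives sets $A_i,B_j$ of probabilities $a\alpha_i,b\beta_j$, where $\alpha,\beta\in[0,\infty)^q$ have mean one. Moreover,

$$p(A,B)=(1-\varepsilon)\,\mathbb Ep(A_I,B_I)+\varepsilon\,\mathbb Ep(A_I,B_J).\tag{B.5}$$

Call $\Psi(s,x)$ a *profile* if, on $[-1,\infty)\times\mathbb R$, it is positive and smooth, $\Psi$ and $\Psi_s$ are bounded, and $\Psi_{xx}<\Psi$. For fixed $s$, the function $\sqrt{ab}\,\Psi(s,\frac12\log\frac ab)$ is then homogeneous, concave, and strictly concave across rays. We extend it by zero when $ab=0$. At a base point $(s,x)$, set

$$\Gamma_\varepsilon(y,z)=\sqrt{yz}\,\Psi\big(s-\lambda\log_qy,\ x+\tfrac12\log(y/z)\big),$$

$$D=(1-\varepsilon)\,\mathbb E\Gamma_\varepsilon(\alpha_I,\beta_I)+\varepsilon\,\mathbb E\Gamma_\varepsilon(\alpha_I,\beta_J)-\Psi(s,x).$$

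We call $D$ the *defect*. By (B.5), the bound $p\le\sqrt{ab}\,\Psi$ passes from the slices to $(A,B)$ whenever $D\le0$.

For a mean-one vector $w\ge0$, let

$$\mathcal E(w)=\mathbb E[w_I\log_qw_I],\qquad M=\frac{w_I+w_J}2,\qquad t=\tfrac12|\log(w_I/w_J)|,$$

ignoring pairs with $M=0$. Assumption 1 says that $\mathcal E(w)\le\mathbb E[M\chi(t)]$. Pinsker's inequality gives $\mathcal E(w)\ge c|w-1|^2$. Here and below, positive constants $c,C$ do not depend on $\varepsilon$ or $m$. Define

$$\mathcal N(w)=\mathbb E[M\mathcal L_t\Psi(s,x)]-\mathcal E(w)\Psi_s(s,x).$$

**Lemma 9.** Fix a profile. Consider a sequence along which $\varepsilon\to0$, the tuple $(s,x,\alpha,\beta)$ converges with $s\ge0$, and $\rho^2=|\alpha-1|^2+|\beta-1|^2>0$. Suppose one of the following holds at the limit:

1. $\alpha\ne\beta$;
2. $\alpha=\beta\ne1$ and $\mathcal N(\alpha)<0$;
3. $\alpha=\beta=1$ and $\mathcal N(w)\le-c|w-1|^2$ near $w=1$.

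Then $\limsup D/(\varepsilon\rho^2)<0$.

*Proof.* Write $D=\Delta+\varepsilon N_\varepsilon$, where

$$\Delta=\mathbb E\Gamma_0(\alpha_I,\beta_I)-\Psi(s,x),$$

$$N_\varepsilon=\mathbb E\frac{\Gamma_\varepsilon-\Gamma_0}\varepsilon(\alpha_I,\beta_I)+\mathbb E\Gamma_\varepsilon(\alpha_I,\beta_J)-\mathbb E\Gamma_\varepsilon(\alpha_I,\beta_I).$$

Concavity gives $\Delta\le0$, strictly unless $\alpha=\beta$. Since $|\Gamma_\varepsilon-\Gamma_0|/\varepsilon\le C\sqrt{yz}\,|\log y|$, the function $N_\varepsilon$ extends jointly continuously to $\varepsilon=0$. The symmetry of $(I,J)$ and the identity $\sqrt{w_Iw_J}=M/\cosh t$ give $N_0(w,w)=\mathcal N(w)$. This settles cases 1 and 2.

Near $\alpha=\beta=1$, the function $N_\varepsilon$ is jointly smooth, including at $\varepsilon=0$. It vanishes to first order at $\alpha=\beta=1$, because $I$ and $J$ are uniform. In the same neighborhood, $\Delta\le-c|\alpha-\beta|^2$.

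In case 3, pass to any subsequence on which $(\alpha-1,\beta-1)/\rho\to(u,v)$. Then $N_\varepsilon/\rho^2$ converges to the value of a quadratic form, which is negative if $u=v$. If $u\ne v$, then $\Delta/(\varepsilon\rho^2)\to-\infty$. ∎

By compactness, if $\mathcal N\le-c\,\mathcal E$ on a compact set of base points, then $D\le0$ there for all $\alpha,\beta$ and all small $\varepsilon$.

Let $\bar\Phi(s,x)=\Phi((s\vee0)\wedge s_1,x)$.

**Lemma 10.** Fix $\eta>0$ and $0<\gamma'<\gamma$. For all sufficiently small $\varepsilon$, all $m$ and all nonempty $A,B$,

$$p(A,B)\le\sqrt{ab}\,\big(\bar\Phi(s,x)+2\eta\big),\tag{B.6}$$

$$p(A,B)\le\sqrt{ab}\,(e^{-s_1}+3\eta)\,e^{-\gamma'(s-s_1)}\qquad\text{if }s\ge s_1-\lambda.\tag{B.7}$$

*Proof.* By (B.1), the constant profile $1$ has $\mathcal N\le-\gamma\mathcal E$. Hence $\Psi=e^{-\gamma's}$ has $\mathcal N\le-(\gamma-\gamma')\Psi\mathcal E$. The sign of its defect does not depend on $(s,x)$, so $D\le0$ everywhere for small $\varepsilon$. Induction from $m=0$ gives $p\le\sqrt{ab}\,e^{-\gamma's}$.

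By Lemma 8, $\mathcal L_t\bar\Phi\le\chi(t)\bar\Phi_s\le0$ almost everywhere. Convolution with a smooth probability kernel preserves these inequalities. We thus obtain a smooth $\Psi_0$, uniformly within $\eta$ of $\bar\Phi$, that satisfies them. Assumption 1 gives $\mathcal N\le0$ for $\Psi_0$, and letting $t\to0$ gives $\partial_x^2\Psi_0\le\Psi_0$.

Therefore $\Psi=\Psi_0+\eta$ is a profile with $\Psi(0,0)\ge1$ and $\mathcal N\le-\eta\gamma\mathcal E$. Outside a compact set of base points, we already know that

$$p/\sqrt{ab}\le\min\{e^{-|x|},e^{-\gamma's}\}\le\eta\le\Psi.$$

Inside that set, $D\le0$ for small $\varepsilon$. Induction proves (B.6).

For $s_1-\lambda\le s\le s_1$, (B.7) follows from (B.6), since $\Phi\le e^{-s}\Theta\le e^{-s}$. Slicing decreases $s$ by at most $\lambda$. Induction with the profile $e^{-\gamma's}$ therefore extends (B.7) to $s>s_1$. ∎

### B.3 The exact inequality

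Define

$$\chi_N(t)=\sum_{n\le N}c_n\tanh^{2n}t+\Big(\sum_{n>N}c_n\Big)\tanh^2t,\qquad\psi=(1-\chi_N)\cosh.$$

As a function of $y=\tanh t$, the expression $1-\chi_N$ is a polynomial with negative second derivative that vanishes at $y=\pm1$. Hence $\psi''<\psi$, and $e^x\psi(x)=(1-\chi_N(x))/(1-\tanh x)$ is increasing and bounded. Also,

$$\chi_N-\chi\ge c_{N+1}\,\chi\operatorname{sech}^2,\qquad\operatorname{sech}\le\psi\le\Theta.\tag{B.8}$$

As $N\to\infty$, $\psi$ tends to $\Theta$ locally uniformly. We may therefore fix $N$ so that

$$e^2\psi(2)>e^{s_1},\qquad U<\psi\ \text{ on }(0,\infty).$$

Indeed, the first condition follows from (B.3), and it implies the second on $[2,\infty)$. Near zero, use $U'(0+)<0$ and $\psi\ge\operatorname{sech}$. On the remaining compact interval, use Lemma 7.

Choose a smooth $\sigma$ with $\sigma(s)=s$ for $s\le s_0$, with $0<\sigma'<1$ for $s>s_0$, and with $\sigma(\infty)<s_1$. Put

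$$g(a,b)=\sqrt{ab}\,\psi(x),\qquad r(k)=e^{-\sigma(\lambda k)}\big(1-\varepsilon^2|\sin\pi k|\big).$$

The periodic factor will exclude class probabilities that are not powers of $1/q$.

**Proposition 11.** For all sufficiently small $\varepsilon$, all $m$ and all nonempty $A,B\subset[q]^m$,

$$p(A,B)\le r(k)\,g(a,b).$$

Equality is possible only if $A=B$ is a subcube.

*Proof.* Let $\Sigma=[0,s_0]\times\{0\}$. Given any neighborhood of $\Sigma$, the inequality holds strictly outside it for small $\varepsilon$. For $|x|\ge2$, this follows from $p\le\sqrt{ab}\,e^{-|x|}$ and the choice of $N$. For $|x|\le2$, the difference $e^{-\sigma(s)}\psi(x)-\bar\Phi(s,x)$ has a positive infimum outside the neighborhood, so (B.6) applies.

Let $\widetilde D$ be the defect formed from $r(k)g(a,b)$. Call $(\alpha,\beta)$ *trivial* if $\alpha=\beta=1$ or $\alpha=\beta=q\mathbf 1_{\{i\}}$ for some $i$. Since $\sigma'\le1$,

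$$(1-\varepsilon)r(k-1)\le r(k).\tag{B.9}$$

Thus $\widetilde D\le0$ for trivial pairs.

We claim that $\widetilde D<0$ for all other pairs, in some neighborhood of $\Sigma$ and for all small $\varepsilon$. Otherwise, there is a sequence of nontrivial pairs with $\widetilde D\ge0$, along which $\varepsilon\to0$, the base point converges to a point of $\Sigma$, and $(\alpha,\beta)$ converges.

*Case 1: the limit is not a common point mass.* On $\Sigma$, the profile $e^{-\sigma}\psi$ has

$$\mathcal N(w)=e^{-s}\big(\mathcal E(w)-\mathbb E[M\chi_N(t)]\big).$$

This is negative unless $w$ is constant or a point mass, by Assumption 1 if $q\ge3$ and by (B.8) if $q=2$. Near $w=1$, (B.8) bounds it above by $-c\,\mathcal E(w)$. Lemma 9 gives $D\le-c\varepsilon\rho^2$ eventually.

The periodic factor increases the defect by at most $C\varepsilon^2\rho^2$. This is clear when $\rho$ is bounded below. For small $\rho$, bound $|\sin\pi k'|$ below by $\pm\sin\pi k'$, choosing the sign that gives equality at $k'=k$. The resulting correction is smooth, has second derivatives $O(\varepsilon^2)$, and vanishes to first order at $\alpha=\beta=1$. Hence $\widetilde D<0$ eventually, a contradiction.

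*Case 2: $\alpha$ and $\beta$ tend to the same point mass, say $q\mathbf 1_{\{1\}}$.* Put

$$\delta=\sum_{i\ne1}(\alpha_i+\beta_i),\qquad g_0=g(e^x,e^{-x}),\qquad g_i=g(e^x\alpha_i,e^{-x}\beta_i)/q.$$

Then $0<\delta\to0$. Concavity gives $\sum_{i=1}^qg_i\le g_0$. Both partial derivatives of $g$ equal $1/2$ on the diagonal, so $g_0-g_1\ge c\delta$.

Since $I\ne J$ and $g(y,z)\le C(y\wedge z)$, the $(I,J)$ term of $\widetilde D$ is at most $C\varepsilon\delta$. The function $r$ is $C\varepsilon$-Lipschitz on $[-1,\infty)$, so (B.9) gives

$$(1-\varepsilon)r(k-\log_q\alpha_1)\le r(k)+C\varepsilon\delta.$$

For $i\ne1$, we have $\alpha_i\to0$. Since $\sigma'=1$ at the limiting base point, for every fixed $L$ we eventually have $r(k-\log_q\alpha_i)\le r(k)-L\varepsilon$ whenever $\alpha_i>0$. Therefore

$$\widetilde D\le r(k)g_1+(r(k)-L\varepsilon)(g_0-g_1)-r(k)g_0+C\varepsilon\delta\le(C-cL)\varepsilon\delta.$$

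Taking $L>C/c$ gives a contradiction and proves the claim.

The inequality now follows by induction from $m=0$, where both sides equal one. Equality requires a trivial pair, together with equality for every pair of slices that occurs in (B.5).

For a common point mass, both sets fix the first outcome at the same level. For $\alpha=\beta=1$, induction shows that $A_i=B_i$ is a subcube for every $i$, and that $A_i=B_j$ whenever $Q_{ij}>0$. Assumption 1 forces $Q$ to be irreducible, so all slices coincide. In both cases, $A=B$ is a subcube. ∎

*Proof of Theorem 3.* Let $T=\max_{j\in[m]}j(1-\varepsilon)^j$. Comparing consecutive terms shows that the maximum is attained at $k^*$. We show that every class satisfies

$$k\,p(A,B)\le T\,\frac{a+b}2,\tag{B.10}$$

with equality only when $A=B$ is a $k$-subcube and $k(1-\varepsilon)^k=T$. Note that $0\le k\le m$, and that (B.10) is strict when $B$ is empty.

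First suppose $s\le s_0$. Since $g\le(a+b)/2$, Proposition 11 reduces the claim to showing $kr(k)<T$ for noninteger $k$. Let $j<k<j+1$. If $1/\lambda\notin(j,j+1)$, then $ke^{-\lambda k}$ is monotone on this interval, and the claim follows. Otherwise, its logarithmic derivative has absolute value at most $2\varepsilon^2$ there. With $\delta$ the distance from $k$ to the nearest integer,

$$kr(k)\le Te^{2\varepsilon^2\delta}(1-2\varepsilon^2\delta)<T.$$

Now suppose $s>s_0$. Then $m>s_0/\lambda$, so $\lambda T\to1/e$ as $\varepsilon\to0$, uniformly in such $m$. On the other hand,

$$\max_{s_0\le s\le s_1}se^{-s}<\frac{0.99}e,\qquad\sup_{s\ge s_1}se^{-s_1-\gamma(s-s_1)}=\frac{e^{-(1-\gamma)s_1}}{e\gamma}<\frac{0.999}e.$$

Lemma 10, with $\eta$ small and $\gamma'$ close to $\gamma$, therefore gives (B.10) strictly for small $\varepsilon$.

Multiplying (B.10) by $\log q$ and summing over classes gives $\mathrm{ITCA}^*\le T\log q$, and shows that the stated structure is necessary for equality. Conversely, take any partition into such subcubes and use it as the classifier. Each class then has $p(A,A)=a(1-\varepsilon)^k$, so its ITCA equals $T\log q$. ∎
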